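\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\begin{center}
{\Large \bf Complexity of Simplified Conditional Gradient}

\vspace{5pt}

{\Large \bf Methods for Pseudo-Convex Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{abstract}
Konnov's conditional gradient method with tolerances and without line-search converges for pseudo-convex goal functions, but its complexity estimate requires convexity. We find its worst-case complexity in the pseudo-convex case. In any fixed dimension, it takes $\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$ iterations to reduce the gap function to $\varepsilon$, provided that directions are found exactly, with fixed relative accuracy, or by a cyclic scan of vertices. The order rises to $\varepsilon^{-2}$ if directions are only required to pass the threshold test. It also rises to $\varepsilon^{-2}$ for exact directions in dimension $O(\ln(1/\varepsilon))$. An adaptive version attains the upper bound without function values or smoothness constants.
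\end{abstract}

\section{Introduction} \label{sc:1}

Consider the problem
\begin{equation} \label{eq:1.1}
\min_{x\in D} f(x),
\end{equation}
where $D\subset\mathbb{R}^n$ is convex and compact and $f$ is smooth. Let $f^*$ be its optimal value, and put
$$
\Delta(x)=f(x)-f^*,\qquad \mu(x)=\max_{y\in D}\ip{f'(x)}{x-y}.
$$
The conditional gradient method (CGM) \cite{FW56,LP66} moves from the current point $x$ towards a point $y$ that attains this maximum. The gap function $\mu$ supplies its stopping test. By the \emph{complexity} $N(\varepsilon)$ of a method we mean the number of iterations made before a point with $\mu(x)\le\varepsilon$ is first obtained. If $f'$ is Lipschitz continuous, then $N(\varepsilon)=O(\varepsilon^{-1})$ for convex $f$ \cite{Jag13} and $N(\varepsilon)=O(\varepsilon^{-2})$ for arbitrary $f$ \cite{Lac16}.

Konnov \cite{Kon18} proposed versions of (CGM) with cheaper iterations. One of them, called (CGMIL), has no line-search and accepts any direction whose slope passes a threshold; a related device appears in \cite{BPZ16}. He proved convergence to a solution for all \emph{pseudo-convex} functions, a class that includes ratios of a convex function and a positive affine function. His complexity estimate, however, covers only convex functions. This raises a question: does pseudo-convexity give the complexity of convex problems, or only that of general smooth problems?

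The known extensions of the $O(\varepsilon^{-1})$ estimate to star-convex \cite{DFU25} and quasar-convex \cite{Mar25} functions rest on an inequality $\Delta(x)\le \mathrm{const}\cdot\mu(x)$. Pseudo-convexity provides no such inequality, since $f$ may be almost flat far above its minimum. The quasi-convex estimate in \cite{RWM18} uses a stronger local property of $f$ and a strongly convex feasible set. For general pseudo-convex problems we know of no earlier estimate better than $O(\varepsilon^{-2})$.

We show that the answer depends on the dimension and on the choice of directions.
\begin{itemize}
\item For fixed $n$, the complexity of (CGMIL) is $O(\varepsilon^{-1}\ln(1/\varepsilon))$ if directions are found with fixed relative accuracy. The constant does not depend on the shape of $D$. The same order holds for a cyclic scan of the vertices of a polytope, and for the usual (CGM) with a step-size proportional to the gap (Theorems \ref{thm:4.1} and \ref{thm:4.2}).
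\item The logarithm is necessary already for $n=1$. If directions only pass the threshold test, the complexity is of order $\varepsilon^{-2}$, again for $n=1$ (Proposition \ref{pro:6.1}).
\item With exact directions, the complexity is of order $\varepsilon^{-2}$ in dimension $O(\ln(1/\varepsilon))$ (Theorem \ref{thm:6.1}). Thus the constant in the first estimate must grow at least exponentially with $n$.
\end{itemize}
We also give an adaptive step-size rule that attains the first estimate and extends it to every modulus of continuity of $f'$ (Theorem \ref{thm:5.1}).

The upper bounds come from one fact: the volume of the current level set is halved whenever the sum of the step-sizes grows by a certain constant. The passage from volumes to function values is borrowed from cutting plane methods \cite{NY83}. The auxiliary Lemma \ref{lm:3.1} follows the idea of measuring a descent path through the support function of its convex hull, which is used for steepest descent and self-contracted curves in \cite{MP91,DDDL15}.

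\section{Preliminary properties} \label{sc:2}

Our basic assumptions are as follows.

\medskip
{\bf (H)} {\em The set $D\subset\mathbb{R}^n$ is nonempty, convex and compact. The function $f$ is continuously differentiable near $D$, non-constant on $D$, and pseudo-convex on $D$, that is, for $x,y\in D$,
$$
\ip{f'(x)}{y-x}\ge0\ \Longrightarrow\ f(y)\ge f(x).
$$}

Some results also use the next condition.

\medskip
{\bf (L)} {\em The gradient $f'$ is Lipschitz continuous on $D$ with a constant $L>0$. We put $E=L\rho^2$, where $\rho$ is the diameter of $D$.}
\medskip

Let $Z(x)$ be the set of points of $D$ that attain the maximum in the definition of $\mu(x)$. Define
$$
M=\max_{x,y,z\in D}\ip{f'(x)}{y-z},\qquad K(x)=\{y\in D\mid f(y)\le f(x)\}.
$$
Then $\Delta(x)\le M$ and $\mu(x)\le M$ on $D$. For $t\in[0,1]$ put
$$
\omega(t)=\max\{\ip{f'(x+s(z-x))-f'(x)}{y-y'}\mid x,z,y,y'\in D,\ 0\le s\le t\}.
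$$
This function is non-decreasing and tends to zero as $t\to0$. For $x,y\in D$ we have
\begin{equation} \label{eq:2.1}
|f(x+t(y-x))-f(x)-t\ip{f'(x)}{y-x}|\le\int_0^t\omega(s)\,ds .
\end{equation}
Under {\bf (L)}, $\omega(t)\le Et$, and the right-hand side is at most $Et^2/2$. Taking $y\in Z(x)$ and $t=\delta/E$ then gives
\begin{equation} \label{eq:2.2}
\mu(x)\ge\delta,\ \ 0<\delta\le E\quad\Longrightarrow\quad\Delta(x)\ge\delta^2/(2E).
\end{equation}

\begin{lemma} \label{lm:2.1} \cite{Man65}
Let {\bf (H)} hold and $x,y\in D$. Then $K(x)$ is convex, and $\ip{f'(x)}{y-x}>0$ implies $f(y)>f(x)$.
\end{lemma}

All volumes below are taken in the affine hull of $D$. The width of a compact set $K$ along a vector $u$ is $w(K,u)=\max_{x,y\in K}\ip{u}{x-y}$.

\begin{lemma} \label{lm:2.2}
Let {\bf (H)} hold. Then:

(i) $\vol K(x)\ge(\Delta(x)/M)^n\vol D$ for each $x\in D$.

(ii) If $K'\subseteq K\subseteq D$ are convex and compact and $w(K,u)>0$, then
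$$
\vol K'\le n\,\frac{w(K',u)}{w(K,u)}\,\vol K .
$$
\end{lemma}
{\bf Proof.} If $x^*$ solves (\ref{eq:1.1}), then $K(x)$ contains $x^*+(\Delta(x)/M)(D-x^*)$. This gives (i). For (ii), we may take $u$ to be a unit vector parallel to the affine hull of $D$. Let $S$ be the largest measure of a section of $K$ orthogonal to $u$. Then $\vol K'\le S\,w(K',u)$. The set $K$ contains two cones over this section whose heights add up to $w(K,u)$, so $\vol K\ge S\,w(K,u)/n$. \QED

\section{Decrease of the level sets} \label{sc:3}

In what follows, $a=2^{1-n}$ and $\xi_+=\max\{\xi,0\}$. We begin with an auxiliary inequality for finite sequences.

\begin{lemma} \label{lm:3.1}
Let points $v^0,\dots,v^N\in\mathbb{R}^n$, vectors $c^k\in[-1,1]^n$ and numbers $t_k>0$ satisfy
$$
\ip{c^k}{v^k-v^j}\ge t_k\quad\mbox{for}\ 0\le j<k\le N .
$$
If $\sum_{k}\|v^k-v^{k-1}\|_1\le\Lambda$ and $\|v^k-v^j\|_1\le R$ for all $j,k$, then
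$$
\sum_{k=1}^N t_k\le16n^2\Lambda^{1-a}R^{a}.
$$
\end{lemma}
{\bf Proof.} We may assume $N\ge1$. Put $h_k(u)=\max_{j\le k}\ip{u}{v^j}$. For a nonempty compact set $U\subseteq[-1,1]^n$ define
$$
G(U)=\sum_{k=1}^N\max_{u\in U}\,(h_k(u)-h_{k-1}(u)).
$$
All the differences are non-negative, so $G(U\cup U')\le G(U)+G(U')$. A \emph{$d$-slice} is a subset of the cube $[-1,1]^n$ obtained by fixing $n-d$ coordinates. Let $G_d$ be the supremum of $G$ over all $d$-slices. It is positive, because some slice contains $c^1$. For a single point the sum telescopes, so $G_0\le R$. Moreover, $h_k-h_{k-1}$ is positively homogeneous and is at least $t_k$ at $c^k$. It is therefore at least $t_k$ somewhere on the boundary of the cube, and
\begin{equation} \label{eq:3.1}
\sum_{k=1}^N t_k\le 2nG_{n-1}.
\end{equation}

We claim that for all $d\ge1$ and all integers $m\ge1$,
\begin{equation} \label{eq:3.2}
G_d\le 2\Lambda/m+d(m-1)G_{d-1}.
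\end{equation}
For $m=1$ this holds since $h_k-h_{k-1}\le\|v^k-v^{k-1}\|_1$ on the cube. Let $m\ge2$ and let $U$ be a $d$-slice. Cut $U$ into cubes of side $2/m$ by $d(m-1)$ slices of dimension $d-1$, and let $S$ be the union of these slices. For a convex function $h$ on $\mathbb{R}^n$ put
$$
\Phi(h,v)=\max_{u\in U}\,(\ip{u}{v}-h(u))-\max_{u\in S}\,(\ip{u}{v}-h(u))\ge0 .
$$
Let $u$ and $u'$ attain the first and the second maximum, and let $u''$ be the first point of $S$ on the segment from $u$ to $u'$. By concavity of the maximized function, $u''$ also attains the second maximum. Besides, $\|u-u''\|_\infty\le2/m$. As functions of $v$, the two maxima are convex and have subgradients $u$ and $u''$. Integrating their derivatives along a segment, we obtain
\begin{equation} \label{eq:3.3}
|\Phi(h,v)-\Phi(h,v')|\le(2/m)\|v-v'\|_1 .
\end{equation}
Let $\xi$ and $\eta$ be the two maxima for $h=h_{k-1}$ and $v=v^k$. The $k$th terms of $G(U)$ and $G(S)$ are $\xi_+$ and $\eta_+$. For $h=h_k$ and $v=v^k$ the two maxima are $\xi-\xi_+$ and $\eta-\eta_+$. Hence, by (\ref{eq:3.3}),
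\begin{align*}
\xi_+-\eta_+&=\Phi(h_{k-1},v^k)-\Phi(h_k,v^k)\\
&\le\Phi(h_{k-1},v^{k-1})-\Phi(h_k,v^k)+(2/m)\|v^k-v^{k-1}\|_1 .
\end{align*}
Since $\Phi(h_0,v^0)=0$, summation gives $G(U)\le G(S)+2\Lambda/m$. This proves (\ref{eq:3.2}).

Taking $m=\lceil(2\Lambda/(dG_{d-1}))^{1/2}\rceil$ in (\ref{eq:3.2}) gives $G_d\le(8n\Lambda G_{d-1})^{1/2}$. By induction, $G_{n-1}\le(8n\Lambda)^{1-a}R^a$, and the result follows from (\ref{eq:3.1}). \QED

We now consider any steps of the form
\begin{equation} \label{eq:3.4}
x^{k+1}=x^k+\lambda_k(z^k-x^k),\qquad x^0,z^k\in D,\quad\lambda_k\in(0,1].
\end{equation}
We measure the quality of a step by a number $t_k\in(0,\lambda_k]$ such that
\begin{equation} \label{eq:3.5}
f(x^{k+1})<f(x^k+t_k(y-x^k))\quad\forall y\in D .
\end{equation}
In words, the new point is better than all the points of a contracted copy of $D$. Such copies are used for convex problems in \cite{DN23}.

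\begin{proposition} \label{pro:3.1}
Let {\bf (H)} hold, and let (\ref{eq:3.4}) and (\ref{eq:3.5}) hold for $k=0,\dots,N-1$, where $N\ge1$. Then
$$
\sum_{k<N}t_k\le130n^4J^{a}\Big(\sum_{k<N}\lambda_k\Big)^{1-a},\quad\mbox{where}\quad J=n\log_2\frac{2M}{\Delta(x^{N-1})}.
$$
\end{proposition}
{\bf Proof.} Taking $y=x^k$ in (\ref{eq:3.5}) gives $f(x^{k+1})<f(x^k)$. Hence the sets $K_k=K(x^k)$ are nested and $\Delta(x^{N-1})>0$. The convex compact sets $K_{k+1}$ and $x^k+t_k(D-x^k)$ are disjoint, so there is a vector $u^k$ with
$$
\ip{u^k}{x^k-x}>t_k\ip{u^k}{x^k-y}\quad\forall x\in K_{k+1},\ y\in D .
$$
In particular, $\ip{u^k}{x^k-x^{k+1}}>0$, and we can scale $u^k$ so that
\begin{equation} \label{eq:3.6}
\max_{y\in D}\ip{u^k}{x^k-y}=1,\qquad\ip{u^k}{x^k-x}\ge t_k\quad\forall x\in K_{k+1}.
\end{equation}
It follows that $w(K_{k+1},u^k)\le1$.

Divide the indices $0,\dots,N-1$ into consecutive blocks. A block that starts at $s$ ends at the first $r\ge s$ with $w(K_s,u^r)>2n$, or at $r=N-1$ if there is no such index. For each block except the last, Lemma \ref{lm:2.2}(ii) gives $\vol K_{r+1}\le\frac12\vol K_s$. Lemma \ref{lm:2.2}(i), applied at the start of the last block, shows that the number of blocks is at most $1+n\log_2(M/\Delta(x^{N-1}))\le J$.

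Fix a block and put $T=\lambda_s+\dots+\lambda_r$. We claim that
\begin{equation} \label{eq:3.7}
t_s+\dots+t_r\le130n^4T^{1-a}.
\end{equation}
For $T\le1$ this follows from $t_k\le\lambda_k$. Let $T>1$, so that $r>s$. For $k,j\in\{s,\dots,r-1\}$ we have $w(K_s,u^k)\le2n$, and (\ref{eq:3.6}) gives
$$
\ip{u^k}{x^j-x^{j+1}}=\lambda_j\big(\ip{u^k}{x^j-x^k}+\ip{u^k}{x^k-z^j}\big)\le3n\lambda_j .
$$
Thus the decreases of the sequence $\ip{u^k}{x^j}$, $j=s,\dots,r$, add up to at most $3nT$. Its range is at most $2n$. Therefore its total variation is at most $6nT+2n\le8nT$.

Among $u^s,\dots,u^{r-1}$ choose a basis $b^1,\dots,b^d$ of their span with the largest absolute determinant. By Cramer's rule, each of $u^s,\dots,u^{r-1}$ has coordinates in $[-1,1]$ in this basis. Put
$$
Px=(\ip{b^1}{x},\dots,\ip{b^d}{x},0,\dots,0)\in\mathbb{R}^n .
$$
Then $\ip{u^k}{x}=\ip{c^k}{Px}$ for some $c^k\in[-1,1]^n$. By (\ref{eq:3.6}), Lemma \ref{lm:3.1} applies to the reversed sequence $Px^r,\dots,Px^s$ with $\Lambda=8n^2T$ and $R=2n^2$. It gives $t_s+\dots+t_{r-1}\le128n^4T^{1-a}$. Since $t_r\le1$, we obtain (\ref{eq:3.7}). It remains to sum (\ref{eq:3.7}) over the blocks and apply H\"older's inequality. \QED

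For $\alpha\in(0,1]$ put
$$
C(n,\alpha)=n\,(130n^4/\alpha)^{2^{n-1}} .
$$

\begin{theorem} \label{thm:3.1}
Under the assumptions of Proposition \ref{pro:3.1}, let $T=\sum_{k<N}\lambda_k$ and suppose that $\sum_{k<N}t_k\ge\alpha T$. Then
\begin{equation} \label{eq:3.8}
T\le C(n,\alpha)\log_2\frac{2M}{\Delta(x^{N-1})},\qquad\mbox{hence}\qquad\Delta(x^N)\le2M\,2^{-T/C(n,\alpha)} .
\end{equation}
\end{theorem}
{\bf Proof.} Proposition \ref{pro:3.1} gives $\alpha T^a\le130n^4J^a$, which is the first inequality. The second follows from it because $\Delta(x^N)<\Delta(x^{N-1})$. \QED

So the error decreases exponentially in the sum of the step-sizes, as it does for convex functions, although a single step may remove an arbitrarily small fraction of it.

\section{The method with tolerances} \label{sc:4}

We state (CGMIL) from \cite[Section 4]{Kon18} with the geometric tolerances and the step-size used in its complexity analysis. The restriction on $\delta_0$ keeps the step-sizes below one.

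\medskip
\noindent {\bf Method (CGMIL).}

{\em Initialization:} Take $w^0\in D$, $\beta,\nu\in(0,1)$ and $\delta_0\in(0,E/2]$. Let $\delta_p=\nu^p\delta_0$ and start with $p=1$.

{\em Step 0:} Begin stage $p$ with $k=0$ and $x^0=w^{p-1}$.

{\em Step 1:} If $\mu(x^k)<\delta_p$, put $w^p=x^k$, increase $p$ by one and return to Step 0. Otherwise select $z^k\in D$ with
\begin{equation} \label{eq:4.1}
\gamma_k=\ip{f'(x^k)}{x^k-z^k}\ge\delta_p .
\end{equation}

{\em Step 2:} Make the step (\ref{eq:3.4}) with $\lambda_k=2(1-\beta)\delta_p/E$, increase $k$ by one and return to Step 1.
\medskip

Here $N(\varepsilon)$ counts the executions of Step 2 over all the stages. We consider two rules for the selection in Step 1.

\medskip
{\bf (R1)} {\em The point $z^k$ also satisfies $\gamma_k\ge\kappa\mu(x^k)$, where $\kappa\in(0,1]$ is fixed.}

{\bf (R2)} {\em The set $D$ is a polytope with $m$ vertices. They are tested in a fixed cyclic order, starting after the last accepted vertex, until (\ref{eq:4.1}) holds. In this case we put $\kappa=1/(4m^2)$.}
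\medskip

Rule (R1) with $\kappa=1$ means exact directions. Cyclic selection is the choice made in the experiments of \cite{Kon18}.

\begin{theorem} \label{thm:4.1}
Let {\bf (H)} and {\bf (L)} hold, and let (CGMIL) use rule (R1) or (R2). If $0<\varepsilon<\min\{\delta_0,M\}$, then
$$
N(\varepsilon)\le\frac{C(n,\beta\kappa/2)}{2(1-\beta)\nu(1-\nu)}\cdot\frac{E}{\varepsilon}\,\log_2\frac{4ME}{\nu^2\varepsilon^2}.
$$
\end{theorem}
{\bf Proof.} Write $C=C(n,\beta\kappa/2)$. Fix a stage $p$ and let $\lambda$ be its step-size, so that $E\lambda<2\delta_p$. By (\ref{eq:2.1}) and (\ref{eq:4.1}),
\begin{equation} \label{eq:4.2}
f(x^{k+1})\le f(x^k)-\beta\lambda\gamma_k .
\end{equation}
In particular, the number $N_p$ of iterations at this stage is finite. Put $t_k=\beta\lambda\gamma_k/(2\mu(x^k))$. Then $t_k\le\lambda$ and $Et_k/2<\delta_p\le\mu(x^k)$. For each $y\in D$, (\ref{eq:2.1}) and (\ref{eq:4.2}) give
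$$
f(x^k+t_k(y-x^k))>f(x^k)-2t_k\mu(x^k)\ge f(x^{k+1}),
$$
so (\ref{eq:3.5}) holds. We claim that, if $N_p\ge1$,
\begin{equation} \label{eq:4.3}
N_p\lambda\le C\log_2(4ME/\delta_p^2).
\end{equation}
By Theorem \ref{thm:3.1} and (\ref{eq:2.2}), it suffices to show that $\sum_kt_k\ge\beta\kappa N_p\lambda/2$.

\textit{Case 1: Rule (R1).} Here $t_k\ge\beta\kappa\lambda/2$ for every $k$.

\textit{Case 2: Rule (R2).} If $N_p<m$, then (\ref{eq:4.3}) holds directly, because $C\ge m$ and the logarithm is at least one. Otherwise take any $m$ consecutive iterations $k,\dots,k+m-1$ of the stage and a vertex $y\in Z(x^k)$. The quantity
$$
\mu(x)-\ip{f'(x)}{x-y}=\max_{y'\in D}\ip{f'(x)}{y-y'}
$$
vanishes at $x^k$ and changes by at most $\omega(\lambda)\le2\delta_p$ per iteration. The vertex $y$ is tested at one of these $m$ iterations, say the $j$th. Whether it is accepted or rejected, we have $\ip{f'(x^j)}{x^j-y}\le\gamma_j$. Hence $\mu(x^j)\le\gamma_j+2(m-1)\delta_p\le2m\gamma_j$ and $t_j\ge\beta\lambda/(4m)$. It follows that
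$$
\sum_kt_k\ge\lfloor N_p/m\rfloor\frac{\beta\lambda}{4m}\ge\frac{\beta N_p\lambda}{8m^2}=\beta\kappa N_p\lambda/2 .
$$

This proves (\ref{eq:4.3}). Let $\bar p$ be the first index with $\delta_{\bar p}\le\varepsilon$. Then $\mu(w^{\bar p})<\varepsilon$, $\delta_{\bar p}>\nu\varepsilon$, and $\sum_{p\le\bar p}\delta_p^{-1}\le1/(\nu(1-\nu)\varepsilon)$. Dividing (\ref{eq:4.3}) by $\lambda$ and summing over $p\le\bar p$ gives the estimate. \QED

The same tools apply to the usual (CGM), that is, to (\ref{eq:3.4}) with $z^k\in Z(x^k)$.

\begin{theorem} \label{thm:4.2}
Let {\bf (H)} and {\bf (L)} hold and $0<\varepsilon<\min\{E/2,M\}$. Then:

(i) For (CGM) with $\lambda_k=\min\{1,\mu(x^k)/E\}$,
$$
N(\varepsilon)\le C(n,1/4)\,(E/\varepsilon)\log_2(4ME/\varepsilon^2).
$$

(ii) Let $\beta,\theta\in(0,1)$, and let $\lambda_k$ be the largest of the numbers $1,\theta,\theta^2,\dots$ that gives $f(x^{k+1})\le f(x^k)-\beta\lambda_k\mu(x^k)$ (the Armijo rule). Then $N(\varepsilon)=O(\varepsilon^{-2+a}\ln^a(1/\varepsilon))$ as $\varepsilon\to0$, with a constant that depends only on $n,\beta,\theta,E$ and $M$.
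\end{theorem}
{\bf Proof.} Suppose that $\mu(x^k)>\varepsilon$ for all $k<N$. In case (i), (\ref{eq:2.1}) gives $f(x^{k+1})\le f(x^k)-\lambda_k\mu(x^k)/2$ and then (\ref{eq:3.5}) with $t_k=\lambda_k/4$. Since $\lambda_k\ge\varepsilon/E$, the estimate follows from (\ref{eq:3.8}) and (\ref{eq:2.2}).

In case (ii), (\ref{eq:2.1}) gives $\lambda_k\ge\lambda'=2\theta(1-\beta)\varepsilon/E$ and then (\ref{eq:3.5}) with $t_k=\beta\lambda'/2$. The descent inequality gives $\sum_{k<N}\lambda_k\le M/(\beta\varepsilon)$. Now apply Proposition \ref{pro:3.1} and (\ref{eq:2.2}). \QED

We do not know whether the order in (ii) can be reduced to that in (i).

\section{An adaptive step-size without function values} \label{sc:5}

The method (CGMS) of \cite{Kon18} accepts every step and reduces the next step-size when a descent test fails. We keep this scheme but use a different test: the old direction must remain a sufficiently good direction at the new point. A related derivative test is used within a backtracking procedure in \cite{Pok24}.

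\medskip
\noindent {\bf Method (CGMD).}

{\em Step 0:} Take $x^0\in D$, $z^0\in Z(x^0)$ and $\sigma\in(0,1)$. Start with $k=0$ and $\lambda_0=1$.

{\em Step 1:} If $\mu(x^k)=0$, stop. Otherwise make the step (\ref{eq:3.4}) and find $z^{k+1}\in Z(x^{k+1})$.

{\em Step 2:} Put $\lambda_{k+1}=\lambda_k$ if
\begin{equation} \label{eq:5.1}
\ip{f'(x^{k+1})}{x^k-z^k}\ge\mu(x^{k+1})/3,
\end{equation}
and $\lambda_{k+1}=\sigma\lambda_k$ otherwise. Increase $k$ by one and return to Step 1.
\medskip

Each iteration needs one gradient and one linear minimization.

\begin{theorem} \label{thm:5.1}
Let {\bf (H)} hold and let $\{x^k\}$ be generated by (CGMD). Then:

(i) If $0<\varepsilon<M$ and $\tau\in(0,1]$ satisfies $\omega(\tau)\le\varepsilon/2$, then
$$
N(\varepsilon)\le\frac{2C(n,1/5)}{\sigma(1-\sigma)\tau}\,\log_2\frac{4M}{\tau\varepsilon}.
$$

(ii) The method either stops at a solution or gives $f(x^k)\to f^*$.
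\end{theorem}
{\bf Proof.} The left-hand side of (\ref{eq:5.1}) is at least $\mu(x^k)-\omega(\lambda_k)$, and $\mu(x^{k+1})\le\mu(x^k)+\omega(\lambda_k)$. Hence the test can fail only if
\begin{equation} \label{eq:5.2}
\mu(x^k)<2\omega(\lambda_k).
\end{equation}
If the test holds and $\mu(x^{k+1})>0$, then for $t_k=\lambda_k/5$ and $y\in D$,
$$
\ip{f'(x^{k+1})}{x^k+t_k(y-x^k)-x^{k+1}}\ge\big((1-t_k)\lambda_k/3-t_k\big)\mu(x^{k+1})>0 .
$$
By Lemma \ref{lm:2.1}, such a step satisfies (\ref{eq:3.5}).

Suppose that $\mu(x^k)>\varepsilon$ for all $k<N$. For these $k$, (\ref{eq:5.2}) gives $\lambda_k\ge\sigma\tau$, and (\ref{eq:2.1}) with $t=\tau$ gives $\Delta(x^k)\ge\tau\varepsilon/2$. Let a value $\lambda$ be used at exactly $r+1$ of these iterations. They are consecutive, and the first $r$ of them pass the test and end at points with a positive gap. Theorem \ref{thm:3.1} gives $r\lambda\le B$, where $B=C(n,1/5)\log_2(4M/(\tau\varepsilon))\ge1$. Hence $r+1\le2B/\lambda$. Summing over the values $\lambda=\sigma^i\ge\sigma\tau$ proves (i).

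By pseudo-convexity, every zero of $\mu$ is a solution. By compactness, $\Delta\to0$ along any sequence on which $\mu\to0$. Let $\{x^k\}$ be infinite. Each step that passes the test decreases $f$. If there are finitely many failures, (ii) therefore follows from (i). Otherwise $\lambda_k\to0$, and (\ref{eq:5.2}) shows that $\Delta(x^k)$, and hence $\Delta(x^{k+1})$, tends to zero along the indices of failures. Since $f$ decreases between failures, (ii) follows again. \QED

If $f'$ is H\"older continuous with exponent $\eta\in(0,1]$, we obtain $N(\varepsilon)=O(\varepsilon^{-1/\eta}\ln(1/\varepsilon))$ for fixed $n$. The known orders are $\varepsilon^{-1/\eta}$ for convex functions and $\varepsilon^{-1-1/\eta}$ for general ones; see \cite{Gha19}.

\section{Lower complexity bounds} \label{sc:6}

All the problems in this section satisfy {\bf (H)} and {\bf (L)} with $E=1$ and $M\le2$. As usual for worst-case bounds, they depend on $\varepsilon$. We number the iterations consecutively through all the stages. Then both (CGMIL) and the method of Theorem \ref{thm:4.2}(i) make steps (\ref{eq:3.4}) with
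\begin{equation} \label{eq:6.1}
0<\lambda_k<2\mu(x^k).
\end{equation}
Each of these methods decreases $f$ by at least a constant times $\varepsilon^2$ per iteration until the accuracy $\varepsilon$ is reached. Thus $N(\varepsilon)=O(\varepsilon^{-2})$ for them, uniformly in $n$.

\begin{proposition} \label{pro:6.1}
Let $D=[0,1]$ and let the starting point be $1$. Then:

(i) For each $\varepsilon\in(0,1/8]$ there is a function $f$ on which every process (\ref{eq:3.4}), (\ref{eq:6.1}) has $N(\varepsilon)\ge\ln(1/(2\varepsilon))/(16\varepsilon)$.

(ii) For each $\varepsilon\in(0,\delta_1)$ there are a function $f$ and a selection of points $z^k$ satisfying (\ref{eq:4.1}) for which (CGMIL) has $N(\varepsilon)\ge\nu^2/(32\varepsilon^2)$.
\end{proposition}
{\bf Proof.} Both functions below have $f'>0$ and $|f''|\le1$ on $D$. They are therefore pseudo-convex, and $\mu(x)=xf'(x)$.

For (i), take $f(x)=2\varepsilon\ln(x+r)$ with $r=\sqrt{2\varepsilon}$. Then $\mu(x)<2\varepsilon$ on $D$, and $\mu(x)>\varepsilon$ for $x>r$. By (\ref{eq:6.1}), $x^k\ge(1-4\varepsilon)^k\ge e^{-8\varepsilon k}$. Hence $N(\varepsilon)\ge\ln(1/r)/(8\varepsilon)$.

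For (ii), choose $p$ with $\delta_{p+1}\le\varepsilon<\delta_p$, put $\delta=\delta_p$, and take $f(x)=\delta x-(1-x)^2/2$. Then $\mu(1)=\delta$, so the stages before $p$ are empty. Also $\mu(x)\ge\delta$ on $[1/2,1]$, because $\delta\le1/2$. While $x^k\ge1/2$, the point $z^k=x^k-\delta/f'(x^k)$ belongs to $D$ and gives equality in (\ref{eq:4.1}). Since $\lambda_k<2\delta$, each such step decreases $f$ by at most $\lambda_k\delta+\lambda_k^2/2\le4\delta^2$. As $f(1)-f(1/2)>1/8$, we get $N(\varepsilon)\ge1/(32\delta^2)\ge\nu^2/(32\varepsilon^2)$. \QED

Part (i) shows that the order in Theorems \ref{thm:4.1} and \ref{thm:4.2}(i) is exact. Part (ii) shows that some selection rule is needed, whereas none is needed for convex functions \cite{Kon18}. The second function also explains why we measure accuracy by $\mu$. With any directions, (CGMIL) takes at least $1/(4\delta)$ iterations on it to make $\Delta$ smaller than $3/8$, and $\delta$ can be arbitrarily small.

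We turn to the role of the dimension. The next example forces the method along a long chain of vertices. Chain constructions are standard for general smooth functions \cite{CDHS20}. Here we must also keep all the level sets convex without increasing the Lipschitz constant of the gradient.

\begin{theorem} \label{thm:6.1}
There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon>0$ there are a dimension $n\le c^{-1}\ln(1/\varepsilon)$, a polytope $D\subset\mathbb{R}^n$, a pseudo-convex function $f$ with $E=1$ and $M\le1$, and a starting point, such that every process (\ref{eq:3.4}), (\ref{eq:6.1}) with vertices $z^k\in Z(x^k)$ has
$$
N(\varepsilon)\ge c\,\varepsilon^{-2}.
$$
\end{theorem}
{\bf Proof.} Let $m$ be a large integer. Put $q=63/64$, $\zeta=1/32$ and $W=320$, so that $q^{64}<1/2$ and $q^W<1-q$. All the constants in $O(\cdot)$ and $\Theta(\cdot)$ below are absolute.

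\textit{Part 1: The feasible set.} There are $m+1$ words of length $d=\lceil256\ln(m+1)\rceil$ over 16 letters, any two of which agree in at most $d/8$ positions. Indeed, by Hoeffding's inequality, two random words violate this condition with probability at most $e^{-d/128}$. Encode each word by its indicator vector in $\mathbb{R}^{16d}$, scaled to unit length. Take $2W$ orthogonal copies of $\mathbb{R}^{16d}$ and place the $i$th vector in the copy with number $i\bmod2W$. We obtain unit vectors $b^0,\dots,b^m$ such that $0\le\ip{b^i}{b^j}\le1/8$ for $i\ne j$, and $\ip{b^i}{b^j}=0$ unless $2W$ divides $i-j$. Put
$$
v^i=(b^i,\ i/m,\ i^2/m^2),\qquad D={\rm conv}\{v^0,\dots,v^m\},\qquad x^0=v^0 .
$$
Then $n=O(\ln m)$ and $\rho\le2$.

For $j=0,\dots,m$ let $I_j=\{i\ge0\mid j-W<i\le j\}$ and $l_j(x)=\sum_{i\in I_j}\ip{(b^i,0,0)}{x}$. Then
\begin{equation} \label{eq:6.2}
l_j(v^i)=1\ \ \mbox{if}\ i\in I_j,\qquad l_j(v^i)=0\ \ \mbox{if}\ j<i\le j+W,
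\end{equation}
and $0\le l_j(v^i)\le1/8$ for all other $i$. For a convex combination $x=\sum_i\xi_iv^i$, write $\xi(I)=\sum_{i\in I}\xi_i$. It follows that $l_j(x)\le1$ and
\begin{equation} \label{eq:6.3}
\xi(I_j)\le l_j(x)\le\xi(I_j)+1/8 .
\end{equation}

\textit{Part 2: The goal function.} For $t\ge0$ put
$$
\varphi(t)=(1+t)^{-2}+(m(1+t))^{-1/2},\qquad h(t)=1-\frac18\int_0^t\varphi(u)\,du,
$$
and extend $h$ to a decreasing $C^2$ function on $\mathbb{R}$. If $A$ and $B$ denote the two terms of $\varphi$, then $|A'|=2mAB^2$ and $|B'|=mB^3/2$. On $[0,m]$ we therefore have
\begin{equation} \label{eq:6.4}
\varphi\ge1/(2m),\qquad|\varphi'|\le2\varphi,\qquad|\varphi'|\le m\varphi^3 .
\end{equation}
Direct integration gives
\begin{equation} \label{eq:6.5}
h(m)\ge5/8,\qquad h(1)+\zeta\le31/32\le q^2 .
\end{equation}
Let $\psi(x,s)=m^2x_n-mx_{n-1}+2m(1-x_{n-1})s$, so that $\psi(v^i,s)=i^2-i+2(m-i)s$. Define
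$$
F(x,s)=\sum_{j=0}^m\big(l_j(x)-h(s-j)\big)_+^3+m^{-4}\psi(x,s).
$$
This function is $C^2$. On $D\times[0,m]$ it is convex in $x$ and non-decreasing in $s$. Its last term there lies in $[0,3m^{-2}]$, so it is less than $\zeta^3/2$ for large $m$. In particular, $F(x,0)<\zeta^3$. Put
$$
s(x)=\max\{s\in[0,m]\mid F(x,s)\le\zeta^3\},\qquad f(x)=c_0(1-s(x)/m)^3,
$$
where the constant $c_0>0$ will be chosen below. For all $x\in D$ and all $j$ we have $s(x)>0$ and
\begin{equation} \label{eq:6.6}
l_j(x)\le h(s(x)-j)+\zeta .
\end{equation}

\textit{Part 3: Smoothness and pseudo-convexity.} Consider a pair $(x,s)\in D\times[0,m]$ with $F(x,s)=\zeta^3$. Put $e_j=(l_j(x)-h(s-j))_+$ and call $j$ \emph{active} if $e_j>0$. Then $\zeta^3/2\le\sum_je_j^3\le\zeta^3$. Each active index satisfies $j<s$. By (\ref{eq:6.3}) and (\ref{eq:6.5}), it also satisfies
\begin{equation} \label{eq:6.7}
\xi(I_j)>1/2
\end{equation}
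for every representation of $x$ as a convex combination of the vertices. Hence the sets $I_j$ of any two active indices intersect, and these indices differ by less than $W$. It follows that $\sum_je_j^2=\Theta(1)$. By (\ref{eq:6.4}), the values $\varphi(s-j)$ at active indices are within a constant factor of each other. Let $\varphi_*$ be one of them. Differentiation and (\ref{eq:6.4}) give
$$
F_s=\Theta(\varphi_*),\quad F_x=O(1),\quad F_{xx}=O(1),\quad F_{xs}=O(\varphi_*),\quad F_{ss}=O(\varphi_*^2+m\varphi_*^3)
$$
in the Euclidean and operator norms. So the equation $F=\zeta^3$ locally defines a $C^2$ function $\tilde s(x)$ with $\tilde s'=-F_x/F_s=O(1/\varphi_*)=O(m)$ and
$$
\tilde s''=-\frac{F_{xx}+F_{xs}(\tilde s')^{\top}+\tilde s'F_{xs}^{\top}+F_{ss}\,\tilde s'(\tilde s')^{\top}}{F_s}=O(1/\varphi_*+m)=O(m).
$$
Near such a point $x$ we have $f=c_0(1-\tilde s/m)_+^3$. At every other point of $D$ we have $F(x,m)<\zeta^3$, and $f$ vanishes nearby. These formulas define $f$ as a $C^2$ function near $D$, with $f'=O(c_0)$ and $f''=O(c_0)$ on $D$. We fix an absolute constant $c_0$ so small that $M\le1$ and {\bf (L)} holds with $E=1$.

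If $s(x)=m$, then $x$ is a minimizer. If $s=s(x)<m$, then
\begin{equation} \label{eq:6.8}
f'(x)=\frac{3c_0(1-s/m)^2}{mF_s(x,s)}\,F_x(x,s).
\end{equation}
In this case $\ip{f'(x)}{y-x}\ge0$ implies $F(y,s)\ge\zeta^3$ by convexity. Since $F_s>0$ wherever $F=\zeta^3$, we get $s(y)\le s$ and $f(y)\ge f(x)$. Thus $f$ is pseudo-convex.

\textit{Part 4: The iterates.} By (\ref{eq:6.1}) and (\ref{eq:2.1}), the numbers $s_k=s(x^k)$ increase strictly. Let $N$ be the first index with $s_N>m/2$, or $N=\infty$ if there is none. We show by induction that for all $k<N$,
\begin{equation} \label{eq:6.9}
s_k-j\le64\quad\mbox{for every index $j$ active at}\ (x^k,s_k).
\end{equation}

First we note what (\ref{eq:6.9}) implies. Up to a term independent of $i$,
$$
\ip{F_x(x^k,s_k)}{v^i}=3\sum_je_j^2\,l_j(v^i)+m^{-4}\psi(v^i,s_k).
$$
The sum is non-negative, and by (\ref{eq:6.2}) and (\ref{eq:6.9}) it vanishes for $i\in[s_k,s_k+1]$. Since $\psi(v^{i+1},s)-\psi(v^i,s)=2(i-s)$, the last term is minimal exactly for these $i$. Hence $z^k=v^{i_k}$ with $i_k\in[s_k,s_k+1]$. Moreover, $l_j(x^k)\in[5/8,1]$ for active $j$, so $\ip{F_x}{x^k-z^k}=\Theta(1)$. As (\ref{eq:6.9}) gives $\varphi_*=\Theta(1)$, it follows from (\ref{eq:6.8}) that
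\begin{equation} \label{eq:6.10}
c_1/m\le\mu(x^k)\le c_2/m
\end{equation}
with absolute constants $c_1,c_2>0$.

Now fix a finite $k\le N$ and suppose that (\ref{eq:6.9}) holds at all earlier iterations. Within this paragraph and the next, put $i_k=\lceil s_k\rceil$. The integers $i_0,\dots,i_k$ are non-decreasing, because $i_{r+1}\ge s_{r+1}>s_r\ge i_r-1$. Let $\xi^r$ be the weights of $x^r$ produced by (\ref{eq:3.4}). For $0\le j<i_k$ let $k_j$ be the first $r$ with $i_r>j$. The weights $\xi^{k_j}$ are supported on $\{0,\dots,j\}$, and each step $r$ with $k_j\le r<k$ multiplies the weights on this set by $1-\lambda_r$. We claim that
\begin{equation} \label{eq:6.11}
\pi_j=\prod_{k_j\le r<k_{j+1}}(1-\lambda_r)\le q\quad\mbox{for}\ 0\le j\le i_k-2 .
\end{equation}
Suppose this is true for all smaller $j$. If $j<W$, then $\xi^{k_j}(I_j)=1$. Otherwise $\xi^{k_j}(I_j)=1-\pi_{j-W}\cdots\pi_{j-1}\ge1-q^W\ge q$. At $r=k_{j+1}$ we have $s_r\ge i_r-1\ge j+1$. Hence (\ref{eq:6.3}), (\ref{eq:6.6}) and (\ref{eq:6.5}) give
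$$
q\pi_j\le\xi^r(I_j)\le l_j(x^r)\le h(1)+\zeta\le q^2,
$$
which proves (\ref{eq:6.11}).

If $k<N$ and $j$ is active at $(x^k,s_k)$, then $j<i_k$, and (\ref{eq:6.7}) and (\ref{eq:6.11}) give $1/2<\xi^k(I_j)\le q^{\,i_k-1-j}$. Thus $s_k-j\le i_k-j\le64$, which completes the induction for (\ref{eq:6.9}). If $k=N$, then (\ref{eq:6.1}), (\ref{eq:6.10}) and (\ref{eq:6.11}) give
$$
\frac{2c_2N}{m}\ge\sum_{r<N}\lambda_r\ge\sum_{j=0}^{i_N-2}(1-\pi_j)\ge\frac{m/2-1}{64}.
$$

So $N$ is at least a constant times $m^2$, and $\mu(x^k)\ge c_1/m$ for all $k<N$. It remains to take $m=\lfloor c_1/(2\varepsilon)\rfloor$. \QED

Theorem \ref{thm:6.1} shows that, for these methods, no estimate of order $\varepsilon^{-2+\eta}$ with $\eta>0$ can hold with a constant polynomial in $n$. It also shows that the constant in Theorem \ref{thm:4.1} must be at least exponential in $n$. Our constant is doubly exponential, and we have not determined its true growth.

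\end{document}
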